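# The Worst-Case Order of the Lifting Penalty for an m × m Quadratic Matrix Inequality in n Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** The lifting-penalty method relaxes a quadratic matrix inequality (QMI) and charges $\mu(\operatorname{tr}Y-x^Tx)$ for the relaxation. Unless the penalty is exact, the error in the optimal value decays like $\mu^{-1/(L-1)}$ for some $L>1$, called the order. We consider problems with $n\ge2$ variables, one QMI of size $m\ge2$, linear side constraints and a nonempty bounded feasible set. Their worst-case order is shown to be $\binom{n+m^2}{n}^{\Theta(1)}$, and so is the reciprocal of their worst Hölder error bound exponent. In particular, the worst-case order is $n^{\Theta(n)}$ for $m=n$, although it is at most exponential for linear matrix inequalities and for systems of scalar quadratic inequalities. For fixed $n$ it is $\Theta(m^n)$. The lower bounds hold for strictly feasible problems with linear objectives. When the variables are few, they come from point–line configurations with many incidences.

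**Keywords:** penalty method; quadratic matrix inequality; error bound; Łojasiewicz exponent

## 1. Introduction

This paper concerns the problem

$$\min_{x\in P_0}\ f(x)=x^TQx+q^Tx\quad\text{s.t.}\quad G(x)=\sum_{i,j=1}^n x_ix_jA_{ij}+\sum_{i=1}^n x_iA_{i0}+A_{00}\succeq0, \tag{1}$$

where $A_{ij}\in\mathbb S^m$ and $P_0\subseteq\mathbb R^n$ is a polyhedron. The feasible set $F$ is assumed nonempty and bounded, say $x^Tx\le\kappa/2$ on $F$. Liu, Yang and Yu [1] approach (1) through

$$\begin{aligned}v(\mu)=\min_{x,Y}\ &\operatorname{tr}(QY)+q^Tx+\mu\,\rho(x,Y)\\ \text{s.t. }\ &G(x,Y)\succeq0,\quad Y\succeq xx^T,\quad \operatorname{tr}Y\le\kappa,\quad x\in P_0.\end{aligned}\tag{2}$$

Here $\rho(x,Y)=\operatorname{tr}Y-x^Tx$ is the residual, and $G(x,Y)$ is obtained from $G(x)$ by replacing $x_ix_j$ with $y_{ij}$. Their Theorem 1 shows that a parameter $\mu$ proportional to $1/\epsilon$ makes the residual of a solution at most $\epsilon$. We ask how far this estimate can be improved, and how close $v(\mu)$ is to the optimal value $v^*$ of (1).

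Under local regularity assumptions, penalized relaxations of this kind return feasible points [2]. Without them, the question is one of Hölder error bounds $\operatorname{dist}(x,F)\le C\,(\text{violation})^{1/L}$. For linear matrix inequalities, $L$ is at most exponential in $m$ [3], and one scalar quadratic constraint has $L=2$ [4]. Explicit exponents for polynomial matrix inequalities are given in [5,6]. For quadratic data, that of Dinh and Pham [5] is $2^{O(nm)}$. The effective Łojasiewicz inequality of Basu and Mohammad-Nezhad [7] bounds the corresponding exponent for the objective error by $2^{O(n)}$ for any number of scalar quadratic inequalities. Applied to principal minors, it gives $m^{O(n)}$ for (1). The earlier lower bounds known to us come from chains such as $x_{i+1}=x_i^2$ (see [3,7,8]), and for quadratic data they are at most exponential in $n$.

Our aim is to determine the worst case, up to a constant power, for all $n,m\ge2$. The answer is

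$$\log L=\begin{cases}\Theta\big(n\log(1+m^2/n)\big),& n\le m^2,\\ \Theta\big(m^2\log(1+n/m^2)\big),& n\ge m^2.\end{cases}$$

The main step is the lower bound for $n\le m^2$. A relation $x_{i+1}=x_i^k$ can be encoded in a block of size about $k$, but $n$ separate blocks allow only $k\approx m/n$, which gives nothing new when $m=n$. We let the blocks share their rows and reach $k\approx(m^2/n)^{1/3}$. Sharing creates cross terms, and a suitable ordering of the variables makes them harmless.

Several ingredients are borrowed. Encoding polynomials as path sums goes back to Valiant [9]. Our configuration is a version of the standard lattice examples for the Szemerédi–Trotter theorem [10]. Such examples give lower bounds for distance preservers in [11], and ordered path systems are studied in [12]. The upper bound follows the idea of D'Acunto and Kurdyka [13] of bounding the degree of the curve of smallest gradients, with a count of critical points in the spirit of [14].

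Section 2 defines the order and proves the upper bounds. Section 3 gives the examples and the main theorem. Table 1 lists the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $A\bullet B$ | $\operatorname{tr}(AB)$ |
| $\lVert\cdot\rVert$ | Euclidean norm, or spectral norm of a matrix |
| $P$ | The polytope $P_0\cap[-\sqrt\kappa,\sqrt\kappa]^n$ |
| $r(x)$, $r_+(x)$ | $-\lambda_{\min}(G(x))$ and its positive part |
| $G_\delta(x)$ | $G(x)+\delta I$ |
| $G'(x)y$, $G'(x)^*U$ | $\sum_i y_i\partial_iG(x)$ and the vector $(\partial_iG(x)\bullet U)_i$ |
| $a\asymp b$ | $a/b$ stays between two positive constants |

## 2. The Order of the Lifting Penalty

We use three facts of semialgebraic geometry [15] and the two-homogeneous Bézout theorem [16].

- **(S1)** A semialgebraic function of one variable has convergent Puiseux expansions at $0^+$ and at $+\infty$.
- **(S2)** A smooth semialgebraic function has finitely many critical values.
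- **(S3)** If $X\subset\mathbb R\times\mathbb R^2$ is semialgebraic, then taking the closure commutes with taking the slice at $\delta\in\mathbb R$, for all but finitely many $\delta$. This follows from Hardt's triviality theorem.
- **(B)** Consider $N_1+N_2$ polynomial equations on $\mathbb C^{N_1}\times\mathbb C^{N_2}$, of bidegrees at most $(a_i,b_i)$. The number of isolated solutions is at most the coefficient of $\alpha^{N_1}\beta^{N_2}$ in $\prod_i(a_i\alpha+b_i\beta)$.

The function $v^*-v(\mu)$ is nonnegative and semialgebraic. It tends to zero, since the feasible set of (2) is compact and the residuals of the solutions tend to zero. If it vanishes for large $\mu$, we say that the instance has *order* 1. Otherwise, by (S1), the *order* is the number $L>1$ with

$$v^*-v(\mu)\asymp\mu^{-1/(L-1)}\qquad(\mu\to\infty).$$

The residual of any solution of (2) is a supergradient of the concave function $v$. For large $\mu$ it therefore equals $v'(\mu)\asymp\mu^{-L/(L-1)}$. Thus, as $\epsilon\to0$, the parameter needed is

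$$\mu\asymp\epsilon^{-(1-1/L)}\ \text{ for residual }\epsilon,\qquad \mu\asymp\epsilon^{-(L-1)}\ \text{ for }v^*-v(\mu)\le\epsilon. \tag{3}$$

The implied constants depend on the instance.

Let $E(n,m)$ be the supremum of the orders of all instances of (1). Let $H(n,m)$ be the supremum, over the same instances, of the infimum of those $L>1$ for which some $C$ satisfies

$$\operatorname{dist}(x,F)\le C\,r_+(x)^{1/L}\qquad(x\in P). \tag{4}$$

**Lemma 1.** *If (4) holds with $L>1$, then the order is at most $L$. Hence $E(n,m)\le H(n,m)$.*

**Proof.** Let $(x,Y)$ be feasible for (2), with residual $\rho\le\kappa$. Then $x\in P$ and $\|Y-xx^T\|\le\rho$. Hence $r_+(x)\le C_1\rho$ and $\operatorname{tr}(QY)+q^Tx\ge f(x)-C_1\rho$. Since $f$ is Lipschitz on $P$, (4) gives

$$v(\mu)\ge v^*+\min_{\rho\ge0}\,(\mu\rho-C_2\rho^{1/L})=v^*-C_3\mu^{-1/(L-1)}.\qquad\square$$

We obtain (4) from a gradient inequality. The Clarke subdifferential of $r$ is

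$$\partial r(x)=\{-G'(x)^*U:\ U\succeq0,\ \operatorname{tr}U=1,\ G_{r(x)}(x)U=0\}.$$

By [5], near each zero of $r$ there are $c>0$ and $\theta<1$ such that $\|g\|\ge c|r(x)|^\theta$ for all $g\in\partial r(x)$. We use only this qualitative statement. Put

$$D=\min\left\{\binom{2n+1+4m(m+1)}{2n+1},\ \ 2mn(6m)^{n-1}\right\}.$$

**Theorem 1.** *For every bounded subset of $\mathbb R^n$ there are $c,\delta_0>0$ such that*

$$\|g\|\ge c\,r(x)^{1-1/(2D)}$$

*whenever $x$ lies in that subset, $0<r(x)<\delta_0$ and $g\in\partial r(x)$.*

**Proof.** Take a closed cube $\mathcal C$ whose interior contains the subset. Consider the rational functions of $(x,\delta)$

$$\Lambda=G_\delta(x)^{-1},\qquad y=G'(x)^*\Lambda,\qquad \tau=1/\operatorname{tr}\Lambda,\qquad w=\tau^2y^Ty.$$

Let $X$ be the set of triples $(\delta,\tau,w)$ obtained from $x\in\mathcal C$ with $G_\delta(x)\succ0$. Define the semialgebraic function

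$$h(\delta)=\inf\{w:(\delta,0,w)\in\overline X\}\in[0,\infty].$$

*Step 1: comparison with subgradients.* Suppose $(\delta,0,w)\in\overline X$. Along an approximating sequence, $U=\tau\Lambda$ is positive definite, has trace one and satisfies $G_\delta U=\tau I$. A convergent subsequence yields $x\in\mathcal C$ with $r(x)=\delta$, and $g\in\partial r(x)$ with $\|g\|^2=w$. By [5] and compactness, there is $\gamma_0<2$ with $h(\delta)\ge c\delta^{\gamma_0}$ for small $\delta>0$.

Conversely, let $x\in\operatorname{int}\mathcal C$ and $g=-G'(x)^*U\in\partial r(x)$. The quadratic function $-U\bullet G(z)$ is at most $r(z)$, and has value $r(x)$ and gradient $g$ at $x$. So, for a large constant $M$,

$$\psi(z,\delta):=\delta-r(x)-g^T(z-x)+M\|z-x\|^2\ \ge\ \delta-r(z)+\|z-x\|^2.$$

For small $\sigma>0$, minimize $\psi-\sigma\log\det G_\delta(z)$ over $z\in\mathcal C$ and $\delta>r(z)$. On this set, $\log\det G_\delta\le\operatorname{tr}G_\delta\le M'+m\psi$, so a minimizer exists. The value at $(x,r(x)+\sigma)$ is at most $\sigma-m\sigma\log\sigma$. Hence $\psi\to0$ at the minimizers as $\sigma\to0$, and they converge to $(x,r(x))$. Their stationarity conditions read $\tau=\sigma$ and $\tau y=-g+2M(z-x)$. Therefore

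$$\|g\|^2\ge h(r(x)). \tag{5}$$

If $h=\infty$ for all small $\delta>0$, then (5) shows that there is nothing to prove. Otherwise (S1) gives $h(\delta)=a\delta^\gamma(1+o(1))$ with $a>0$ and $\gamma<2$. It suffices to show that $\gamma$ is a fraction with denominator at most $D$, for then $\gamma\le2-1/D$.

*Step 2: an algebraic relation.* Fix a face of $\mathcal C$ whose set $J$ of free coordinates is nonempty. With a new variable $\nu$, define

$$c_i=-\partial_i\big(\tfrac12y^Ty+\nu\operatorname{tr}\Lambda\big)\qquad(i\in J).$$

We claim that these rational functions of $(x_J,\nu,\delta)$ satisfy an identity

$$\Psi(c_J,\tau,\delta,w)=0, \tag{6}$$

where $\Psi$ is a nonzero polynomial of degree at most $D$ in $w$.

Consider the rational map $(x_J,\nu,\delta)\mapsto(c_J,\tau,\delta)$ between complex spaces of equal dimension. If it is not dominant, there is an identity not involving $w$. If it is dominant, it defines a finite extension of function fields, whose degree is the number of points in a generic fibre. The minimal polynomial of $w$ then gives (6), provided that this number is at most $D$.

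To count the fibre, put $W=\Lambda(G'(x)y+\nu I)\Lambda$ and use $\partial_i\Lambda=-\Lambda(\partial_iG)\Lambda$. Its points correspond to the solutions with $\det G_\delta\neq0$ of

$$\begin{gathered}y=G'(x)^*\Lambda,\qquad \tau\operatorname{tr}\Lambda=1,\qquad c_i=\partial_iG(x)\bullet W-\sum_{j=1}^n y_j\,\partial_{ij}G\bullet\Lambda\quad(i\in J),\\ G_\delta\Lambda G_\delta=G_\delta,\qquad G_\delta WG_\delta=G'(x)y+\nu I.\end{gathered}$$

These solutions are isolated, because the fibre is finite. Group the unknowns as $(x_J,y,\nu)$ and $(\Lambda,W)$, with $\Lambda$ and $W$ symmetric. The groups have sizes $N_1=|J|+n+1$ and $N_2=m(m+1)$. The first line has $N_1$ equations of bidegree at most $(1,1)$, and the second has $N_2$ of bidegree at most $(4,1)$. By (B), the count is at most

$$\sum_j\binom{N_1}{j}\binom{N_2}{j}4^j\le\sum_j\binom{N_1}{j}\binom{4N_2}{j}=\binom{N_1+4N_2}{N_1}.$$

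Alternatively, keep only the unknowns $x_J$ and $\nu$. Multiplied by $(\det G_\delta)^3$, the equations for the $c_i$ have bidegree at most $(6m,1)$. Multiplied by $\det G_\delta$, the equation $\tau\operatorname{tr}\Lambda=1$ has bidegree at most $(2m,0)$. Now (B) gives $2m|J|(6m)^{|J|-1}$. This proves (6).

*Step 3: passage to the limit.* Choose $\bar c\in\mathbb R^n$ such that $\Psi(\bar c_J,\cdot)$ is a nonzero polynomial for every such face. Divide it by the largest possible power of $\tau$ and then set $\tau=0$. For each face, this gives a nonzero polynomial $\Psi_0(\delta,w)$ of degree at most $D$ in $w$.

Fix a small $\delta>0$. By (S3), there are $(\delta,\tau_k,w_k)\in X$ with $\tau_k\to0$ and $w_k\to h(\delta)$. Minimize $\frac12y^Ty+\bar c^Tx$ over

$$\{x\in\mathcal C:\ G_\delta(x)\succ0,\ \operatorname{tr}\Lambda=1/\tau_k\}.$$

This set is nonempty, and it is compact because $G_\delta\succeq\tau_kI$ on it. The value $w_k'$ of $w$ at a minimizer satisfies $w_k'\le w_k+O(\tau_k^2)$. By the definition of $h$, it follows that $w_k'\to h(\delta)$.

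Along a subsequence, the minimizers lie in the relative interior of one face. This face is not a vertex, since $\tau_k\to0$. By (S2), $1/\tau_k$ is eventually a regular value of $\operatorname{tr}\Lambda$ on it. Lagrange's rule then supplies $\nu$ with $c_J=\bar c_J$. Passing to the limit in (6), after the division by a power of $\tau_k$, gives $\Psi_0(\delta,h(\delta))=0$.

One face serves for a sequence of values $\delta\to0$. Two distinct monomials $\delta^iw^j$ and $\delta^{i'}w^{j'}$ of its polynomial $\Psi_0$ must then satisfy $i+j\gamma=i'+j'\gamma$, since otherwise one monomial would dominate. Here $0<|j-j'|\le D$, as required. $\square$

**Theorem 2.** *Every instance of (1) satisfies (4) with $L=2D$. Hence $E(n,m)\le H(n,m)\le2D$.*

**Proof.** Apply Theorem 1 to the restriction of $G$ to the affine hull of each face of $P$ of positive dimension. Since $D$ increases with $n$, we may use the same $D$, $c$ and $\delta_0<1$ for all faces. Decrease $\delta_0$ below every positive value of $r$ at a vertex.

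Let $x\in P$ with $0<r(x)<\delta_0$, and put $\lambda=c/(2L)$. Let $z$ minimize $r_+(z)^{1/L}+\lambda\|z-x\|$ over $P$. Then $r(z)\le r(x)$ and $\lambda\|z-x\|\le r(x)^{1/L}$.

Suppose that $r(z)>0$. Then $z$ lies in the relative interior of a face of positive dimension. Optimality gives a subgradient $g$ of the restriction of $r$ with $\|g\|\le\lambda L\,r(z)^{1-1/L}$, contrary to Theorem 1. So $z\in F$, and (4) holds at $x$. Points with $r(x)\ge\delta_0$ are covered by enlarging $C$. $\square$

## 3. Examples of Large Order

Throughout this section, $n\ge2$, $P_0=[0,1]^n$, $f(x)=3x_n-x_1$ and $\kappa\ge2n$. Call $G$ *$L$-degenerate* if it has the following properties.

- **(a)** $G(0)\succeq0$, and every feasible $x$ with $x_n<1/2$ has $x_1=0$.
- **(b)** $G(x)\succ0$ at some point of the open cube.
- **(c)** For small $t>0$, problem (2) has a feasible point $(x(t),Y(t))$ with $x(t)=te_1+O(t^2)$ and residual $O(t^L)$.

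Property (b) is the strict feasibility assumed in Theorem 2 of [1]. All three properties survive the insertion of unused variables and the addition of an identity block to $G$.

**Lemma 2.** *If $G$ is $L$-degenerate with $L>1$, then the order is at least $L$.*

**Proof.** By (a), $v^*=0$. By (c), $v(\mu)\le-t+O(t^2)+C\mu t^L$. For large $\mu$, the choice $t=(4C\mu)^{-1/(L-1)}$ gives $v(\mu)\le-t/2$. $\square$

The next lemma identifies the cross terms that a chain of equations can tolerate. In it, $x_{N+1}$ stands for $0$.

**Lemma 3.** *Let $1=\omega_1<\dots<\omega_{N+1}$ be integers, and give $x_l$ the weight $\omega_l$. Let $R_1,\dots,R_N$ be polynomials in $x_1,\dots,x_N$ with nonnegative coefficients and no terms of degree below two. Suppose that $R_l$ is the sum of one monomial in $x_1,\dots,x_l$ of weight $\omega_{l+1}$ and of terms that each contain a variable of index greater than $l$. Then:*

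1. *every nonnegative solution of $R_l(x)=x_{l+1}$, $1\le l\le N$, has $x_1=0$;*
2. *for small $t>0$ there is a nonnegative $x(t)=te_1+O(t^2)$ that satisfies the first $N-1$ equations and has $R_N(x(t))=O(t^{\omega_{N+1}})$.*

**Proof.** If $x_1,\dots,x_l>0$ in a nonnegative solution, then $x_{l+1}=R_l(x)>0$. So $x_1>0$ would force $x_{N+1}>0$. This proves the first claim.

Set $x_1=t$. By the implicit function theorem, the first $N-1$ equations have an analytic solution $x(t)$ with $x(0)=0$. Since the $R_l$ have no terms of degree below two, its Taylor series is the coefficientwise limit of the iteration $x_{l+1}\leftarrow R_l(x)$, $l<N$, started at $te_1$. Every term of $R_l$ has weight at least $\omega_{l+1}$. Hence the iteration keeps each $x_l$ divisible by $t^{\omega_l}$. It also keeps all coefficients nonnegative. Both properties pass to the limit, and the second claim follows. $\square$

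**Example 1 (few variables).** Let $1\le p\le p'$, $n=pp'\ge2$ and $k\ge2$. Draw the $n$ segments that join $(0,i)$ to $(1,j)$, for $1\le i\le p$ and $1\le j\le p'$. Number them $1,\dots,n$ in order of nondecreasing slope.

Choose $0=\theta_0<\dots<\theta_k=1$. Let $V_s$ be the set of points of abscissa $\theta_s$ on the segments, and let $V=V_0\cup\dots\cup V_k$. Form an acyclic graph on $V$ with two kinds of arcs:

- the $k$ consecutive pieces of segment $l$, directed to the right, each with label $x_l$;
- for $l<n$, one direct arc from the left end of segment $l$ to its right end, with label $-x_{l+1}$.

Let $B(x)=\sum_lx_lB_l$ be the matrix whose $(v,u)$ entry is the label of the arc $u\to v$, or zero if there is none. Define a QMI of size $|V|$ by

$$\xi^TG(x)\xi=\sum_{v\notin V_0}\big(\xi_v-(B(x)\xi)_v\big)^2-\frac{1-2x_n}{4}\,\|\xi_{V_k}\|^2,\qquad\xi\in\mathbb R^V. \tag{7}$$

**Theorem 3.** *The QMI (7) is $2k^n$-degenerate. Its size can be taken to be*

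1. *$kn+1$, for every $n\ge2$;*
2. *at most $3k^{3/2}\sqrt n$, if $n\ge4$ is a square.*

**Proof.** Let $\Phi(x)$ be the block of $(I-B(x))^{-1}$ with rows $V_k$ and columns $V_0$. Its entries are sums over paths of products of labels. Each entry belongs to the two ends of exactly one segment $l$. It equals $R_l(x)-x_{l+1}$, where $x_{n+1}=0$ and $R_l$ is the sum over the paths of $k$ arcs.

The straight path contributes $x_l^k$ to $R_l$. Any other path of $k$ arcs with the same ends has the same mean slope, but not constant slope. It therefore uses an arc steeper than segment $l$, whose label has index greater than $l$. Thus Lemma 3 applies with $N=n$ and $\omega_l=k^{l-1}$.

Let $\eta$ be the part of $(I-B(x))\xi$ outside $V_0$. The part in $V_0$ is $\xi_{V_0}$, so $(\xi_{V_0},\eta)$ are coordinates on $\mathbb R^V$. In these coordinates,

$$\xi^TG(x)\xi=\|\eta\|^2-\frac{1-2x_n}{4}\,\|\Phi(x)\xi_{V_0}+\Xi(x)\eta\|^2, \tag{8}$$

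where $\Xi$ is a polynomial matrix and $\Xi(0)$ is the coordinate projection onto $V_k$.

*Property (a).* Since $\Phi(0)=0$, we have $G(0)\succeq0$. If $x$ is feasible and $x_n<1/2$, taking $\eta=0$ in (8) gives $\Phi(x)=0$. Lemma 3 yields $x_1=0$.

*Property (b).* If $x_n>1/2$ and $\Phi(x)$ is injective, then (8) is positive definite. The linear part of $-\Phi$ has distinct variables in all positions but one. Since $p'\ge\max(p,2)$, we can choose $p$ of these positions in distinct rows and columns. The corresponding maximal minor of $\Phi$ has a nonzero part of degree $p$. Hence $\Phi(x)$ is injective on a dense set, and (b) follows.

*Property (c).* Take $x(t)$ from Lemma 3 and put $\varepsilon=\|\Phi(x(t))\|^2=O(t^{2k^n})$. For small $t$ we have $\|\Xi(x(t))\|^2\le2$, so (8) gives

$$\xi^TG(x(t))\xi\ge-\varepsilon\|\xi_{V_0}\|^2.$$

Set $Y(t)=x(t)x(t)^T+\varepsilon I$. By (7), this adds $\varepsilon\sum_l\|B_l\xi\|^2$ to the quadratic form. The coordinate of $B_l\xi$ at the second vertex of segment $l$ equals the coordinate of $\xi$ at its first vertex. Thus $\sum_l\|B_l\xi\|^2\ge\|\xi_{V_0}\|^2$, and $G(x(t),Y(t))\succeq0$. The other constraints of (2) hold for small $t$, and the residual is $n\varepsilon$.

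*Size.* For $p=1$ and $p'=n$, we have $|V|=kn+1$.

Now let $p=p'=\sqrt n$ and $b=\lceil2\sqrt k\rceil\le3\sqrt k$. The sum of the inverse squares of the primes is less than $1/2$, so at least half of the pairs in $\{1,\dots,b\}^2$ are coprime. Hence $(0,1]$ contains at least $b^2/4\ge k$ distinct fractions of denominator at most $b$. Choose $\theta_1,\dots,\theta_k$ among them, with $\theta_k=1$.

If $\theta_s$ has denominator $b_s$, all heights $(1-\theta_s)i+\theta_sj$ lie in $[1,p]\cap b_s^{-1}\mathbb Z$. So $|V_s|\le bp$, and

$$|V|\le2p+(k-1)bp\le kbp\le3k^{3/2}p.\qquad\square$$

For instance, $p=p'=k=2$ and $\theta_1=1/2$ give seven vertices and

$$R_1=x_1^2,\qquad R_2=x_2^2+x_1x_4,\qquad R_3=x_3^2+x_1x_4,\qquad R_4=x_4^2.$$

Despite the cross terms, $x_2(t)$, $x_3(t)$ and $x_4(t)$ vanish to orders $2$, $4$ and $8$.

By the Szemerédi–Trotter theorem [10], $n$ lines that each contain $k$ of $m$ given points satisfy $k=O((m^2/n)^{1/3}+m/n+1)$. The two choices in Theorem 3 attain the two main terms. Another arrangement of straight segments could therefore increase $k$ only by a constant factor.

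**Example 2 (many variables).** Let $p\ge1$ and $k\ge2$. Take variables $z_{i,j,s}$ with $1\le i\le p$, $0\le j<p$ and $1\le s<k$. List them by increasing $j$, then decreasing $i$, then increasing $s$. Call the list $x_1,\dots,x_N$, where $N=p^2(k-1)$. Write $z^+_{i,j,s}$ for the successor of $z_{i,j,s}$, the last successor being $0$. Define three matrices, with zeros in all unspecified positions:

- $T$ has size $p\times(2p-1)$, and $T_{i,i+j}=z_{i,j,1}$;
- $Z$ has $2p-1$ rows, and its column $(j,s)$ has $z_{i,j,s}$ in row $i+j$;
- $Z^+$ has $p$ rows, and its column $(j,s)$ has $z^+_{i,j,s}$ in row $i$.

Add one further variable $x_n$, where $n=N+1$, which does not occur in these matrices. For $\xi=(\alpha,\beta)\in\mathbb R^p\times\mathbb R^{2p-1}$, set

$$\xi^TG(x)\xi=\|\beta-T^T\alpha\|^2-\|Z^T\beta-(Z^+)^T\alpha\|^2+(2x_n^2-x_n)\|\xi\|^2. \tag{9}$$

**Theorem 4.** *The QMI (9), of size $3p-1$ in $p^2(k-1)+1$ variables, is $2k^{p^2}$-degenerate.*

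**Proof.** Put $\Phi=TZ-Z^+$. The entry of $TZ$ in row $i$ and column $(j,s)$ is

$$\sum_{i'}z_{i,\,j+i'-i,\,1}\;z_{i',j,s},$$

summed over the admissible indices. The term $i'=i$ is $z_{i,j,1}z_{i,j,s}$. If $i'>i$, the first factor comes after $z_{i,j,s}$ in the list. If $i'<i$, the second factor does.

When $(i,j)$ is the $e$th pair in the list, give $z_{i,j,s}$ the weight $sk^{e-1}$, and put $\omega_{N+1}=k^{p^2}$. The term $i'=i$ then has the weight of the successor of $z_{i,j,s}$. So Lemma 3 applies to the system $\Phi=0$.

Clearly $G(0)\succeq0$. If $x$ is feasible and $x_n<1/2$, the last term of (9) is nonpositive. Taking $\beta=T^T\alpha$ gives $\Phi=0$, so $x_1=0$. This proves (a). Property (b) follows from $G(e_n)\succeq I$ and continuity.

For (c), use the curve of Lemma 3 with $x_n=0$. We have

$$Z^T\beta-(Z^+)^T\alpha=Z^T(\beta-T^T\alpha)+\Phi^T\alpha,$$

and $2\|Z\|^2\le1$ for small $t$. Hence $G(x(t))\succeq-2\|\Phi\|^2I$. The choice $Y(t)=x(t)x(t)^T+\|\Phi\|^2e_ne_n^T$ is therefore feasible, and its residual is $O(t^{2k^{p^2}})$. $\square$

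We can now combine the bounds.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $n,m\ge2$,*

$$\binom{n+m^2}{n}^{c}\le E(n,m)\le H(n,m)\le\binom{n+m^2}{n}^{C}.$$

*Moreover,*

$$2\left\lfloor\frac{m-1}{n}\right\rfloor^n\le E(n,m)\le H(n,m)\le n(6m)^n\qquad(m\ge2n+1),$$

$$n^{(1/3-o(1))n}\le E(n,n)\le H(n,n)\le n^{(1+o(1))n}\qquad(n\to\infty).$$

*All lower bounds hold for strictly feasible problems on the unit cube with a linear objective.*

**Proof.** Put $a=\min(n,m^2)$ and $b=\max(n,m^2)$. Standard binomial estimates give

$$a\log(1+b/a)\le\log\binom{a+b}{a}\le3a\log(1+b/a). \tag{10}$$

Theorem 2 gives $H(n,m)\le2\binom{8a+8b}{8a}$. With (10), this proves the first upper bound. The other two follow from $2D\le n(6m)^n$.

For the first lower bound, it suffices by (10) to show that $E(n,m)\ge k^{p^2}$ for some $p,k$ with $p^2\ge a/16$ and $k^8\ge1+b/a$.

Suppose first that $m^2\ge72n$. Take $p=\lfloor\sqrt n\rfloor$ and $k=\lfloor(m^2/(9n))^{1/3}\rfloor\ge2$. Then $3k^{3/2}p\le m$, $p^2\ge n/4$ and $1+b/a\le1+9(k+1)^3\le k^8$. If $p\ge2$, apply Lemma 2 and the second part of Theorem 3. If $p=1$, use the first part with two variables, which is possible because $2k+1\le m$.

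Suppose next that $m^2<72n$. Take

$$p=\min\{\lfloor(m+1)/3\rfloor,\lfloor\sqrt{n-1}\rfloor\},\qquad k=\lceil n/p^2\rceil\ge2.$$

Then $3p-1\le m$ and $p^2(k-1)+1\le n$. Also $p\ge\min(m/4,\sqrt n/2)$ and $1+b/a\le\max(73,k+1)\le k^8$. Apply Lemma 2 and Theorem 4.

The second lower bound follows from the first part of Theorem 3. For the third, take $m=n\ge72$ in the first case above, where $p^2=(1-o(1))n$ and $k=n^{1/3-o(1)}$. $\square$

The same examples limit the majorization–minimization iteration that [1] uses to find a feasible point. Its step minimizes $\rho(x,Y)+\|x-x^j\|^2$ over the feasible set of (2).

**Corollary 1.** *Let $G$ be $L$-degenerate. For each small $\epsilon>0$ there is a starting point from which this iteration needs $\Omega(\epsilon^{2-L})$ steps to come within distance $\epsilon$ of $F$.*

**Proof.** Start at $(x(2\epsilon),Y(2\epsilon))$. By (a), $\operatorname{dist}(x^1,F)\ge2\epsilon-O(\epsilon^2)$. Each step lowers $\rho$ by at least $\|x^{j+1}-x^j\|^2$, so these squares sum to $O(\epsilon^L)$. By the Cauchy–Schwarz inequality, $j$ steps cover a distance $O(\sqrt{j\epsilon^L})$. This must be at least $\epsilon/2$. $\square$

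## 4. Conclusions

For problem (1), the exponent $1$ in the estimate $\mu=O(\epsilon^{-1})$ of [1] can be lowered to $1-1/E(n,m)$ and no further, where $E(n,m)=\binom{n+m^2}{n}^{\Theta(1)}$ for $n,m\ge2$. By (3), accuracy in the optimal value can be far more expensive. For $m=n$, a strictly feasible problem can require $\mu\ge\epsilon^{-n^{(1/3-o(1))n}}$ as $\epsilon\to0$.

These statements are asymptotic, with constants that depend on the instance. In the examples, the strictly feasible points lie away from the minimizer, so there is no conflict with exactness results that assume local regularity. The constant power in Theorem 5 is not determined. In particular, we place $\log E(n,n)/(n\log n)$ asymptotically only between $1/3$ and $1$.
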